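# Exact Conditions for Higher-Order Symmetric Duality in Nondifferentiable Multiobjective Programming over Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Mond–Weir and Wolfe type higher-order symmetric dual pairs of Yang, Yang and Yip (*J. Oper. Res. Soc. China* 1:453–465, 2013), with an ordering cone containing the nonnegative orthant. An example with smooth, higher-order convex data shows that their strong duality theorems are false as stated and that a duality gap can occur. We prove strong and converse duality theorems in which the higher-order variables need not vanish. For normalized higher-order invex data, we obtain a necessary and sufficient condition for strong duality at weakly efficient solutions satisfying a regularity condition and a rank condition. For normalized higher-order convex data, we also prove strong duality without regularity or rank conditions, under a boundedness condition and a Slater type condition.

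**Keywords** Multiobjective programming · Higher-order symmetric duality · Strong duality · Converse duality · Duality gap · Support functions

## 1 Introduction

Symmetric duality for nonlinear programs goes back to Dantzig, Eisenberg and Cottle [6], and Bazaraa and Goode [2] extended it to cone constraints. Higher-order duals are due to Mangasarian [11]. Chen [4] combined the two notions for multiobjective programs containing support functions. Strong duality for such programs was reconsidered by Agarwal et al. [1] and by Yang, Yang and Lee [17], and Debnath et al. [7] later removed one hypothesis from the theorem in [17]. Related models over cones appear in [8, 16]. To our knowledge, the existing strong duality theorems for these models first show that the higher-order variables $\bar p_i$ vanish, and then place the dual solution at the primal point $(\bar x,\bar y)$.

Lee and Kim [10] formulated nondifferentiable Mond–Weir and Wolfe type pairs over cones. Yang, Yang and Yip [18, Theorems 3.1 and 4.1] stated strong duality theorems for these pairs, assuming in particular nonsingular Hessians, linear independence of $l$ vectors in $\mathbb R^m$, and an identity between two partial gradients. Their proofs infer that a vector orthogonal to these $l$ vectors is zero, which requires $l=m$. Example 3.1 below satisfies their conditions (I)–(V) with higher-order convex data, and yet no dual feasible point attains the primal value.

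In this note we determine when strong duality does hold. For the Mond–Weir pair the results are as follows.

- Theorem 3.1 needs no convexity. Under regularity, rank and feasibility conditions, and a contact condition between the higher-order terms and the Taylor remainders of the objectives, the dual attains the primal value at the *shifted* point $(\bar x,\bar y+\bar p)$. For $C^2$ data, this includes every instance of [18, Theorem 3.1] in which the conclusion of that theorem is true.
- Theorem 3.2 treats normalized higher-order convex data. It replaces the nonsingularity, the independence and the gradient identity by a boundedness condition and a Slater type condition.
- Theorem 3.3 gives a necessary and sufficient condition for strong duality for normalized higher-order invex data, under the regularity and rank conditions. In the convex case the condition is explicit: apart from a feasibility requirement, each higher-order term must equal the Taylor remainder at $\bar p_i$.

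Section 4 contains the Wolfe type results. The shift is suggested by Mangasarian's reading of $p$ as the increment in an approximation of the objective [11].

## 2 Notations and Preliminaries

The index $i$ runs over $1,\dots,l$. Let $Q_1\subseteq\mathbb R^n$ and $Q_2\subseteq\mathbb R^m$ be closed convex cones, and let $C_i\subset\mathbb R^n$ and $D_i\subset\mathbb R^m$ be nonempty compact convex sets. We write $s(x|C)=\max_{w\in C}x^Tw$, and $Q^*$ for the positive polar of a cone $Q$.

The ordering cone $K$ is closed, convex and pointed, and $\mathbb R^l_+\subseteq K$. This is condition (V) of [18], together with the requirement $\operatorname{int}K^*\ne\emptyset$. With $e=(1,\dots,1)^T$, put
$$\Delta=\{\lambda\in K^*:\lambda^Te=1\},\qquad \Delta_0=\Delta\cap\operatorname{int}K^*.$$
Then $e\in\operatorname{int}K$, the set $\Delta$ is a compact convex subset of $\mathbb R^l_+$, and the elements of $\Delta_0$ have positive components.

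The real functions $f_i(x,y)$ on $\mathbb R^n\times\mathbb R^m$ are continuously differentiable. The real functions $h_i(x,y,p)$ and $g_i(x,y,r)$ are differentiable in $p\in\mathbb R^m$ and $r\in\mathbb R^n$, respectively. Define
$$\begin{aligned}
L_i(x,y)&=f_i(x,y)+s(x|C_i)-s(y|D_i),\\
\psi_i(x,y,p)&=f_i(x,y)+p^T\nabla_yf_i(x,y)+h_i(x,y,p),\\
E_i(x,y,p)&=\psi_i(x,y,p)-f_i(x,y+p).
\end{aligned}$$
Thus $E_i$ is the difference between $h_i$ and the first-order Taylor remainder of $f_i(x,\cdot)$.

**Definition 2.1** A feasible point of a vector minimization problem, with value $\bar F$, is *$K$-weakly efficient* if no feasible value lies in $\bar F-\operatorname{int}K$. For maximization, the sign is reversed.

**Definition 2.2** The data are *normalized* if $h_i$, $\nabla_ph_i$, $g_i$ and $\nabla_rg_i$ vanish at $(x,y,0)$ for all $x,y,i$.

**Definition 2.3** The data are *higher-order invex* if there are maps $\eta_1,\eta_2$, with $\eta_1(x,u)+u\in Q_1$ whenever $x\in Q_1$ and $\eta_2(v,y)+y\in Q_2$ whenever $v\in Q_2$, such that
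$$\begin{aligned}f_i(x,v)-f_i(u,v)+(x-u)^Tw\ge{}&\eta_1(x,u)^T[\nabla_xf_i(u,v)+w+\nabla_rg_i(u,v,r)]\\&+g_i(u,v,r)-r^T\nabla_rg_i(u,v,r),\end{aligned}\tag{2.1}$$
$$\begin{aligned}f_i(x,v)-f_i(x,y)-(v-y)^Tz\le{}&\eta_2(v,y)^T[\nabla_yf_i(x,y)-z+\nabla_ph_i(x,y,p)]\\&+h_i(x,y,p)-p^T\nabla_ph_i(x,y,p)\end{aligned}\tag{2.2}$$
for all $i,x,u,r,y,v,p$, all $w\in C_i$ and all $z\in D_i$. They are *higher-order convex* if this holds with $\eta_1=x-u$ and $\eta_2=v-y$.

For normalized higher-order convex data, taking $r=0$ and $p=0$ shows that $f_i$ and $L_i$ are convex in $x$ and concave in $y$.

**Definition 2.4** A point with coordinates $\bar x,\bar y,\bar p_1,\dots,\bar p_l$ is *regular* if, for each $i$, $\psi_i$ is continuously differentiable near $(\bar x,\bar y,\bar p_i)$ and one of the following holds:

- (a) $\nabla_p\psi_i$ is differentiable at $(\bar x,\bar y,\bar p_i)$, and $\nabla_{pp}h_i$ is nonsingular there;
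- (b) $\bar p_i$ is a strict local extremum of $p\mapsto h_i(\bar x,\bar y,p)-p^T\nabla_ph_i(\bar x,\bar y,\bar p_i)$.

Alternative (b) holds whenever $h_i(\bar x,\bar y,\cdot)$ is strictly concave or strictly convex.

The next lemma combines the fixed point argument of Halkin [9] with the envelope argument of Danskin [5].

**Lemma 2.1** *Let $\phi(t,p)$ be continuously differentiable near $(0,\bar p)$, with $\nabla_p\phi(0,\bar p)=0$. Suppose that either $\nabla_p\phi$ is differentiable at $(0,\bar p)$ and $B=\nabla_{pp}\phi(0,\bar p)$ is nonsingular, or $\bar p$ is a strict local extremum of $\phi(0,\cdot)$. Then for small $t$ there are points $P(t)$, with $P(0)=\bar p$, such that*
$$\nabla_p\phi(t,P(t))=0,\qquad \phi(t,P(t))=\phi(0,\bar p)+t^T\nabla_t\phi(0,\bar p)+o(|t|).$$

*Proof* In the first case, write $\nabla_p\phi(t,\bar p+d)=Bd+Nt+o(|t|+|d|)$. For small $t$, the continuous map $d\mapsto d-B^{-1}\nabla_p\phi(t,\bar p+d)$ sends the ball $|d|\le(\|B^{-1}N\|+1)|t|$ into itself. Brouwer's theorem gives a critical point $P(t)=\bar p+O(|t|)$. The expansion follows because $\nabla_p\phi(0,\bar p)=0$.

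In the second case we may assume that $\bar p$ is the unique maximizer of $\phi(0,\cdot)$ on a small closed ball centered at $\bar p$. Let $P(t)$ maximize $\phi(t,\cdot)$ on this ball. By compactness $P(t)\to\bar p$, so $P(t)$ is a critical point for small $t$. Moreover,
$$\phi(t,\bar p)-\phi(0,\bar p)\le\phi(t,P(t))-\phi(0,\bar p)\le\phi(t,P(t))-\phi(0,P(t)).$$
Both outer terms equal $t^T\nabla_t\phi(0,\bar p)+o(|t|)$. $\square$

We also use two standard facts.

**Lemma 2.2** ([14, Sections 23 and 27]) *Let $\phi$ be convex and differentiable, and let $\gamma_i\ge0$. Suppose that $\bar x$ minimizes $\phi+\sum_i\gamma_is(\cdot|C_i)$ on a closed convex cone $Q$. Then there are $w_i\in C_i$ with $\bar x^Tw_i=s(\bar x|C_i)$ such that $\nabla\phi(\bar x)+\sum_i\gamma_iw_i$ lies in $Q^*$ and is orthogonal to $\bar x$.*

**Lemma 2.3** ([15]) *Let $X,Y$ be nonempty convex sets in Euclidean spaces, one of them compact. If $\phi$ is continuous on $X\times Y$, convex in the first variable and concave in the second, then $\inf_X\sup_Y\phi=\sup_Y\inf_X\phi$.*

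## 3 Mond–Weir Type Higher-Order Symmetric Duality

For $\pi=(x,y,\lambda,z_1,\dots,z_l,p_1,\dots,p_l)$ and $\rho=(u,v,\lambda,w_1,\dots,w_l,r_1,\dots,r_l)$, put
$$\begin{aligned}
F_i(\pi)&=f_i(x,y)+s(x|C_i)-y^Tz_i+h_i(x,y,p_i)-p_i^T\nabla_ph_i(x,y,p_i),\\
G_i(\rho)&=f_i(u,v)-s(v|D_i)+u^Tw_i+g_i(u,v,r_i)-r_i^T\nabla_rg_i(u,v,r_i),\\
a_i&=\nabla_yf_i(x,y)-z_i+\nabla_ph_i(x,y,p_i),\qquad a=\textstyle\sum_i\lambda_ia_i,\\
b_i&=\nabla_xf_i(u,v)+w_i+\nabla_rg_i(u,v,r_i),\qquad b=\textstyle\sum_i\lambda_ib_i.
\end{aligned}$$
The Mond–Weir pair is the following.

**(MHNP)** Minimize $F(\pi)$ subject to
$$-a\in Q_2^*,\quad y^Ta\ge0,\quad x\in Q_1,\quad z_i\in D_i,\quad\lambda\in\Delta_0.$$

**(MHND)** Maximize $G(\rho)$ subject to
$$b\in Q_1^*,\quad u^Tb\le0,\quad v\in Q_2,\quad w_i\in C_i,\quad\lambda\in\Delta_0.$$

A bar denotes evaluation at a given point $\bar\pi$ or $\bar\rho$, and (MHND)$_{\bar\lambda}$ is the dual with $\lambda$ fixed at $\bar\lambda$. We say that *strong duality holds at $\bar\pi$* if some feasible point of (MHND)$_{\bar\lambda}$ has value $\bar F$.

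We recall the usual weak duality argument. Let the data be higher-order invex, and let $z_i\in D_i$, $w_i\in C_i$ and $\lambda\in\Delta$. Then (2.1) and (2.2) give $G_i+\eta_1^Tb_i\le L_i(x,v)\le F_i+\eta_2^Ta_i$. Hence
$$\lambda^TL(x,v)\le\lambda^TF(\pi)-y^Ta\qquad\text{if }v\in Q_2,\ -a\in Q_2^*,\tag{3.1}$$
$$\lambda^TL(x,v)\ge\lambda^TG(\rho)-u^Tb\qquad\text{if }x\in Q_1,\ b\in Q_1^*.\tag{3.2}$$
So, for such data and feasible $\bar\pi$, every feasible point of (MHND)$_{\bar\lambda}$ with value $\bar F$ maximizes $\bar\lambda^TG$ and is $K$-weakly efficient in (MHND)$_{\bar\lambda}$.

For comparison, conditions (I)–(IV) of [18] are:

- (I) at $(\bar x,\bar y,0)$, one has $h_i=g_i=0$, $\nabla_ph_i=\nabla_yh_i=0$ and $\nabla_xh_i=\nabla_rg_i$;
- (II) each $\nabla_{pp}h_i(\bar x,\bar y,\bar p_i)$ is nonsingular;
- (III) $\bar a_1,\dots,\bar a_l$ are linearly independent;
- (IV) $\nabla_yh_i=\nabla_ph_i$ at $(\bar x,\bar y,\bar p_i)$.

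Our method is to use the $a_i$ as variables in place of the $p_i$. Let $\bar\pi$ be regular, with $\bar\lambda\in\Delta_0$, and put
$$\bar v_i=\bar y+\bar p_i,\qquad \bar q_i=\bar a_i+\bar z_i.$$
When no argument is shown, $\psi_i$, $E_i$ and their derivatives are evaluated at $(\bar x,\bar y,\bar p_i)$. In particular $\bar q_i=\nabla_p\psi_i$.

Apply Lemma 2.1 to $\psi_i(x,y,p)-p^Tq$, with parameter $(x,y,q)$ near $(\bar x,\bar y,\bar q_i)$. It gives points $P_i=P_i(x,y,q)$ satisfying $\nabla_p\psi_i(x,y,P_i)=q$. The function $\Theta_i(x,y,q)=\psi_i(x,y,P_i)-P_i^Tq$ is differentiable at the base point, with
$$\nabla\Theta_i(\bar x,\bar y,\bar q_i)=(\nabla_x\psi_i,\ \nabla_y\psi_i,\ -\bar p_i).\tag{3.3}$$

A *variation* is a tuple $d=(\dot x,\dot y,\dot\lambda,(\dot z_i),(c_i),\dot a)$ with $\dot x\in\mathbb R^n$, $\dot y,\dot z_i,c_i,\dot a\in\mathbb R^m$ and $e^T\dot\lambda=0$. For small $\tau\ge0$, define $\pi(\tau)$ by
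$$\begin{gathered}
x(\tau)=\bar x+\tau\dot x,\quad y(\tau)=\bar y+\tau\dot y+o(\tau),\quad\lambda(\tau)=\bar\lambda+\tau\dot\lambda,\quad z_i(\tau)=\bar z_i+\tau\dot z_i,\\
a_i(\tau)=\bar a_i+\tau c_i-\sum_j\lambda_j(\tau)(\bar a_j+\tau c_j)+\bar a+\tau\dot a,\\
p_i(\tau)=P_i\big(x(\tau),y(\tau),a_i(\tau)+z_i(\tau)\big).
\end{gathered}$$
The term $o(\tau)$ in $y(\tau)$ is zero unless otherwise specified. At $\pi(\tau)$ we have $a_i=a_i(\tau)$, and therefore $a=\bar a+\tau\dot a$. Also $F_i=\Theta_i+s(x|C_i)-y^Tz_i$ there, so (3.3) gives
$$F_i(\pi(\tau))-s(x(\tau)|C_i)=\bar F_i-s(\bar x|C_i)+\tau\Phi_i(d)+o(\tau),\tag{3.4}$$
where
$$\Phi_i(d)=\dot x^T\nabla_x\psi_i+\dot y^T(\nabla_y\psi_i-\bar z_i)-\bar v_i^T\dot z_i-\bar p_i^T\Big(c_i-\sum_j\bar\lambda_jc_j-\sum_j\dot\lambda_j\bar a_j+\dot a\Big).$$

**Lemma 3.1** *Let $\bar\pi$ be a regular $K$-weakly efficient solution of (MHNP). Then there are $\alpha\in\Delta$, $\mu\ge0$ and $\bar w_i\in C_i$ with $\bar x^T\bar w_i=s(\bar x|C_i)$ such that, with $\xi=\sum_i\alpha_i\bar p_i$,*
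$$\delta:=\sum_i\alpha_i(\nabla_x\psi_i+\bar w_i)\in Q_1^*,\qquad\bar x^T\delta=0,\tag{3.5}$$
$$\sum_i\alpha_i(\nabla_y\psi_i-\bar z_i)=\mu\bar a,\tag{3.6}$$
$$\bar v_i^T\bar z_i=s(\bar v_i|D_i)\quad\text{if }\alpha_i>0,\tag{3.7}$$
$$\alpha_i\bar p_i=\bar\lambda_i\xi,\qquad\xi^T\bar a_i=\xi^T\bar a.\tag{3.8}$$
*Moreover, $\xi^T\bar a=0$, and $\xi+\mu\bar y\in Q_2$ if $\bar a\ne0$.*

*Proof* Let $\mathcal D$ be the convex set of variations satisfying
$$\bar x+\dot x\in Q_1,\qquad \bar z_i+\dot z_i\in D_i,\qquad -(\bar a+\dot a)\in Q_2^*.$$
If $\bar a=0$, we also require $\dot a=0$. Put
$$J(d)=\bar y^T\dot a+\dot y^T\bar a,\qquad\Psi_i(d)=\Phi_i(d)+s(\bar x+\dot x|C_i)-s(\bar x|C_i).$$

Let $d\in\mathcal D$ satisfy $\bar y^T\bar a+J(d)\ge0$. If $\bar a\ne0$, take
$$y(\tau)=\bar y+\tau\dot y-\frac{\tau^2\,\dot y^T\dot a}{\bar a^T(\bar a+\tau\dot a)}\,\bar a.$$
Whether or not $\bar a=0$, we have $y^Ta=\bar y^T\bar a+\tau J(d)\ge0$ at $\pi(\tau)$. Thus $\pi(\tau)$ is feasible for small $\tau$. By (3.4) and the convexity of support functions,
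$$F_i(\pi(\tau))\le\bar F_i+\tau\Psi_i(d)+o(\tau).$$
Weak efficiency gives $\Psi(d)\notin-\operatorname{int}K$.

The $\Psi_i$ are convex and $\mathbb R^l_+\subseteq K$, so the union of the sets $\Psi(d)+K$ over these $d$ is convex. Separating it from $-\operatorname{int}K$ gives $\alpha\in\Delta$ with $\alpha^T\Psi(d)\ge0$ for all such $d$.

If $\bar a\ne0$, the constraint $\bar y^T\bar a+J(d)\ge0$ is strict at the variation whose only nonzero entry is $\dot y=\bar a$. The Lagrange multiplier rule for convex programs then gives $\mu\ge0$ with $\mu\bar y^T\bar a=0$ and
$$\alpha^T\Psi(d)-\mu J(d)\ge0\qquad\text{for all }d\in\mathcal D.\tag{3.9}$$
If $\bar a=0$, then $J=0$ on $\mathcal D$, and (3.9) holds with $\mu=0$.

Now vary one entry of $d$ at a time. The entry $\dot x$ gives (3.5), by Lemma 2.2. The entries $\dot y$ and $\dot z_i$ give (3.6) and (3.7). The entry $c_i$ gives $\alpha_i\bar p_i=\bar\lambda_i\xi$. The entry $\dot\lambda$ shows that $\xi^T\bar a_i$ is independent of $i$, which completes (3.8).

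Finally, suppose that $\bar a\ne0$, and put $\beta=\xi+\mu\bar y$. Taking $\dot a=-\bar a-q$ gives $\beta^T(\bar a+q)\ge0$ for all $q\in Q_2^*$. Hence $\beta\in Q_2$ and $\beta^T\bar a\ge0$. Since $-\bar a\in Q_2^*$, we obtain $\beta^T\bar a=0$, and so $\xi^T\bar a=0$. The last equality is trivial if $\bar a=0$. $\square$

**Theorem 3.1** (Strong Duality) *Let $\bar\pi$ be a regular $K$-weakly efficient solution of (MHNP) with the following properties.*

- (A) *For each $i$,*
$$E_i=0,\quad\nabla_yE_i=\nabla_pE_i,\quad\nabla_xE_i=\nabla_rg_i(\bar x,\bar v_i,0),\quad g_i(\bar x,\bar v_i,0)=0.$$
- (B) *Either $\bar p_1=\dots=\bar p_l\ne0$, or every $\sigma\in\mathbb R^l$ with $\sum_i\sigma_i\bar a_i=0$ is a multiple of $\bar\lambda$.*
- (C) *Either $\bar a\ne0$ or $\bar v_1\in Q_2$.*

*Then*

- (i) *the $\bar p_i$ have a common value $\bar p$;*
- (ii) *there are $\bar w_i\in C_i$ such that $(\bar x,\bar y+\bar p,\bar\lambda,\bar w,r=0)$ is feasible for (MHND) and has value $\bar F$.*

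*For higher-order invex data, this point is $K$-weakly efficient in (MHND)$_{\bar\lambda}$.*

*Proof* Take the multipliers of Lemma 3.1. The equality $\nabla_yE_i=\nabla_pE_i$ means that $\nabla_y\psi_i=\bar q_i$. Thus (3.6) becomes
$$\sum_i(\alpha_i-\mu\bar\lambda_i)\bar a_i=0.\tag{3.10}$$

We claim that $\alpha=\bar\lambda$. Under the first alternative in (B), $\xi=\bar p_i\ne0$, and the claim follows from (3.8) alone. Under the second, (3.10) shows that $\alpha$ is a multiple of $\bar\lambda$, and both vectors lie in $\Delta$.

Now (3.8) gives $\bar p_i=\xi=:\bar p$, which is (i). Put $\bar v=\bar y+\bar p$. If $\bar a\ne0$, then (3.10) gives $\mu=1$, so $\bar v\in Q_2$ by Lemma 3.1. If $\bar a=0$, then $\bar v\in Q_2$ by (C).

By (A), $\nabla_x\psi_i=\nabla_xf_i(\bar x,\bar v)+\nabla_rg_i(\bar x,\bar v,0)$. At $\rho=(\bar x,\bar v,\bar\lambda,\bar w,0)$ we therefore have $b=\delta$, and $\rho$ is feasible by (3.5). Its value is $L(\bar x,\bar v)$. On the other hand, $E_i=0$ and (3.7) give
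$$\bar F_i=\psi_i-\bar p^T(\bar a_i+\bar z_i)+s(\bar x|C_i)-\bar y^T\bar z_i=L_i(\bar x,\bar v)-\bar p^T\bar a_i.\tag{3.11}$$
Since $\bar p^T\bar a_i=\xi^T\bar a=0$, (ii) follows. The last assertion follows from (3.1) and (3.2). $\square$

**Remark 3.1** For $C^2$ data, (II) implies regularity, and (III) implies both (B) and (C). If all $\bar p_i=0$, then (I) implies (A). Thus Theorem 3.1 covers every $C^2$ instance of [18, Theorem 3.1] in which its conclusion is true.

For normalized data, (A) also holds automatically when $E_i\equiv0$. This includes the second-order model $h_i=\frac12p^T\nabla_{yy}f_i\,p$ with $f_i$ quadratic in $y$. The shift is needed even there. Take $l=m=n=1$, $Q_1=Q_2=\mathbb R_+$, $C_1=D_1=\{0\}$, $f=x+2y-y^2$, $h=-p^2$ and $g=0$. Then $a=2(1-y-p)$ and $F=x+(y+p)^2+ya$. All points with $x=0$ and $y+p=1$ are optimal, whereas the dual attains their value only at $(u,v)=(0,1)$.

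The conclusion $\bar p_i=0$ can be restored by one additional hypothesis. Span conditions of a similar kind have been used for other models; see, for example, [8].

**Corollary 3.1** *Let $f_i,h_i$ be $C^2$, and let $\bar\pi$ be a $K$-weakly efficient solution of (MHNP) satisfying (I)–(IV). Put*
$$S=\operatorname{span}\{\bar a_1,\dots,\bar a_l\},\qquad H=\sum_i\bar\lambda_i\nabla_{yy}f_i(\bar x,\bar y).$$
*Suppose that $\zeta\in S^\perp$ and $H\zeta\in S$ imply $\zeta=0$, as happens if $l=m$ or if $H$ is definite. Then the conclusions of Theorem 3.1 hold with $\bar p=0$.*

*Proof* By (IV), (3.6) and (3.8), $H\xi=\sum_i(\mu\bar\lambda_i-\alpha_i)\bar a_i\in S$. Lemma 3.1 also gives $\xi\in S^\perp$, so $\xi=0$. Then (III) gives $\alpha=\bar\lambda$, and (3.8) gives $\bar p_i=0$. Remark 3.1 now applies. $\square$

For convex data, regularity and (B) can be dispensed with. Given $\bar\pi$, define
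$$\varphi(x,\lambda)=\sup_{v\in Q_2}\lambda^T\big(L(x,v)-\bar F\big).$$
We use the classical link between symmetric duality and saddle points (see [13]), together with a max-min scalarization of the type in [12].

**Lemma 3.2** *Let the data be normalized and higher-order convex, and let $\bar\pi$ be a $K$-weakly efficient solution of (MHNP).*

- (i) *If $\bar\pi$ is regular, then $\bar\lambda^TL(\bar x,v)\to-\infty$ as $|v|\to\infty$ in $Q_2$.*
- (ii) *Let $x\in Q_1$. Suppose that $\bar\lambda^TL(x,v)\to-\infty$ as $|v|\to\infty$ in $Q_2$, and that $\varphi(x,\cdot)\ge0$ on $\Delta\setminus\Delta_0$. Then $L(x,v)-\bar F\in K$ for some $v\in Q_2$.*

*Proof* (i) Taking $p=P_i(\bar x,\bar y,q)$ in (2.2) gives
$$f_i(\bar x,v)\le\Theta_i(\bar x,\bar y,q)+(v-\bar y)^Tq\tag{3.12}$$
for all $v$ and all $q$ near $\bar q_i$. Choose $q=\bar q_i-\varepsilon v/|v|$ with a fixed small $\varepsilon>0$. Since $\Theta_i$ is bounded near the base point,
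$$L_i(\bar x,v)\le\text{const}+v^T\bar a_i-\varepsilon|v|.$$
Sum with weights $\bar\lambda_i$, and use $v^T\bar a\le0$ on $Q_2$.

(ii) Put $\gamma=\sup_{v\in Q_2}\min_{\lambda\in\Delta}\lambda^T(L(x,v)-\bar F)$. By the growth assumption, the supremum is attained at some $v$. By Lemma 2.3 and lower semicontinuity, $\varphi(x,\lambda)=\gamma$ for some $\lambda\in\Delta$. Thus $(v,\lambda)$ is a saddle point.

Suppose that $\gamma<0$. Then $\lambda\in\Delta_0$. A linear function minimized over $\Delta$ at a point of $\Delta_0$ has a coefficient vector proportional to $e$. Hence $L(x,v)=\bar F+\gamma e$.

Since $v$ maximizes $\lambda^TL(x,\cdot)$ on $Q_2$, Lemma 2.2 gives $z_i\in D_i$ with $v^Tz_i=s(v|D_i)$ such that the point $(x,v,\lambda,z,p=0)$ satisfies $-a\in Q_2^*$ and $v^Ta=0$. This point is feasible, and its value is $\bar F+\gamma e\in\bar F-\operatorname{int}K$, a contradiction. Therefore $\gamma\ge0$, which means that $L(x,v)-\bar F\in K^{**}=K$. $\square$

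**Theorem 3.2** (Strong Duality) *Let the data be normalized and higher-order convex, and let $\bar\pi$ be a $K$-weakly efficient solution of (MHNP) with the following properties.*

- (D) *The maximizers of $\bar\lambda^TL(\bar x,\cdot)$ on $Q_2$ form a nonempty bounded set.*
- (S) *$\varphi(\bar x,\lambda)>0$ for every $\lambda\in\Delta\setminus\Delta_0$.*

*Then there are $\bar v\in Q_2$ and $\bar w_i\in C_i$ such that $(\bar x,\bar v,\bar\lambda,\bar w,r=0)$ is a $K$-weakly efficient solution of (MHND)$_{\bar\lambda}$ with value $\bar F$.*

*Proof* Choose a maximizer $v^0$ in (D), and $R>0$ such that all maximizers satisfy $|v-v^0|<R$. By compactness there are $\varepsilon>0$ and a bounded neighborhood $U$ of $\bar x$ such that
$$\bar\lambda^TL(x,v)\le\bar\lambda^TL(x,v^0)-\varepsilon|v-v^0|\tag{3.13}$$
for $x\in U$ and $v\in Q_2$ with $|v-v^0|=R$. Concavity extends (3.13) to $|v-v^0|\ge R$.

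The function $\varphi$ is lower semicontinuous, and $\Delta\setminus\Delta_0$ is compact. After shrinking $U$, we therefore have $\varphi>0$ on $U\times(\Delta\setminus\Delta_0)$. Thus Lemma 3.2(ii) applies at every point of $U\cap Q_1$.

In particular, the set
$$V=\{v\in Q_2:L(\bar x,v)-\bar F\in K\}$$
is nonempty. It is convex by concavity and $\mathbb R^l_+\subseteq K$, and it is compact by (3.13). By (3.1),
$$\bar\lambda^T(L(\bar x,v)-\bar F)\le0\qquad\text{for all }v\in Q_2.\tag{3.14}$$
Since $\bar\lambda\in\operatorname{int}K^*$, it follows that $L(\bar x,v)=\bar F$ on $V$.

Fix $x\in Q_1$ and put $x_\tau=\bar x+\tau(x-\bar x)$. For small $\tau>0$, choose $v_\tau\in Q_2$ with $L(x_\tau,v_\tau)-\bar F\in K$. Convexity in $x$ and (3.14) give
$$0\le\bar\lambda^T(L(x_\tau,v_\tau)-\bar F)\le\tau\bar\lambda^T(L(x,v_\tau)-\bar F).$$
The $v_\tau$ are bounded by (3.13). Any cluster point $v$ as $\tau\to0$ lies in $V$ and satisfies $\bar\lambda^TL(x,v)\ge\bar\lambda^T\bar F$. Hence
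$$\inf_{x\in Q_1}\max_{v\in V}\bar\lambda^TL(x,v)\ge\bar\lambda^T\bar F.$$

By Lemma 2.3 and the compactness of $V$, there is $\bar v\in V$ with $\bar\lambda^TL(x,\bar v)\ge\bar\lambda^T\bar F$ for all $x\in Q_1$. So $\bar x$ minimizes $\bar\lambda^TL(\cdot,\bar v)$ on $Q_1$. Lemma 2.2 supplies $\bar w$ such that $(\bar x,\bar v,\bar\lambda,\bar w,0)$ satisfies $b\in Q_1^*$ and $\bar x^Tb=0$, and has value $L(\bar x,\bar v)=\bar F$. Its weak efficiency follows from (3.1) and (3.2). $\square$

**Remark 3.2** For $K=\mathbb R^l_+$, condition (S) holds if for each $j$ there is $v\in Q_2$ with $L_i(\bar x,v)>\bar F_i$ for all $i\ne j$. For $l=1$ it is vacuous. Condition (D) holds at regular solutions, by Lemma 3.2(i). So for one objective and normalized higher-order convex data, regularity alone gives strong duality.

We turn to the exact criterion. Its proof compares the derivatives of two functions that touch, in the manner of Benveniste and Scheinkman [3].

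**Theorem 3.3** (Characterization of Strong Duality) *Let the data be normalized and higher-order invex, and let $\bar\pi$ be a regular $K$-weakly efficient solution of (MHNP) satisfying (B). Then the following are equivalent:*

- (i) *strong duality holds at $\bar\pi$;*
- (ii) *$\bar\lambda^TL(\bar x,v)\ge\bar\lambda^T\bar F$ for some $v\in Q_2$.*

*Every $v$ in (ii) satisfies $L(\bar x,v)=\bar F$ and yields a dual feasible point $(\bar x,v,\bar\lambda,\bar w,0)$ with this value.*

*For higher-order convex data, such a $v$ equals $\bar y+\bar p_i$ for every $i$, and (i) is also equivalent to each of the following:*

- (iii) *condition (C) holds, and for every $i$,*
$$h_i(\bar x,\bar y,\bar p_i)=f_i(\bar x,\bar y+\bar p_i)-f_i(\bar x,\bar y)-\bar p_i^T\nabla_yf_i(\bar x,\bar y);$$
- (iv) *$\varphi(\bar x,\lambda)\ge0$ for every $\lambda\in\Delta\setminus\Delta_0$.*

*Proof* Inequality (3.2) with $x=\bar x$ shows that (i) implies (ii).

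Let $v$ satisfy (ii). Take any variation with $\dot y=\dot z_i=\dot a=0$, and put
$$\Gamma(\tau)=\lambda(\tau)^T\big[F(\pi(\tau))-L(x(\tau),v)\big].$$
Along this curve $y=\bar y$ and $a=\bar a$. Inequality (3.1) does not require $x\in Q_1$, so $\Gamma(\tau)\ge0$. By (ii), $\Gamma(0)=0$.

The terms $s(x(\tau)|C_i)$ cancel in $\Gamma$. With $\bar p=\sum_i\bar\lambda_i\bar p_i$, formula (3.4) gives
$$\begin{aligned}\Gamma'(0+)={}&\dot x^T\sum_i\bar\lambda_i[\nabla_x\psi_i-\nabla_xf_i(\bar x,v)]-\sum_i\bar\lambda_i(\bar p_i-\bar p)^Tc_i\\&+\sum_i\dot\lambda_i[\bar F_i-L_i(\bar x,v)+\bar p^T\bar a_i].\end{aligned}$$
This linear form is nonnegative on a linear space, so it vanishes. Consequently,
$$\bar p_i=\bar p,\qquad\sum_i\bar\lambda_i\nabla_x\psi_i=\sum_i\bar\lambda_i\nabla_xf_i(\bar x,v),\tag{3.15}$$
and $\bar F_i-L_i(\bar x,v)+\bar p^T\bar a_i$ is independent of $i$.

Take the multipliers of Lemma 3.1. If $\bar p\ne0$, then (3.8) gives $\alpha=\bar\lambda$. If $\bar p=0$, normalization gives $\nabla_y\psi_i=\bar q_i$. Then (3.10) holds, and (B) again gives $\alpha=\bar\lambda$.

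Since $\xi=\bar p$, (3.8) shows that $\bar p^T\bar a_i$ is independent of $i$. Hence $\bar F-L(\bar x,v)$ is a multiple of $e$, and it is zero because $\Gamma(0)=0$. By (3.5) and (3.15), the point $(\bar x,v,\bar\lambda,\bar w,0)$ satisfies $b\in Q_1^*$ and $\bar x^Tb=0$. Its value is $L(\bar x,v)=\bar F$. This proves (i), and also (iv).

Now let the data be higher-order convex. Lemma 3.2 shows that (iv) implies (ii).

Suppose that $v$ satisfies (ii). Use (3.12) at $q=\bar q_i$, together with $s(v|D_i)\ge v^T\bar z_i$, to obtain
$$\bar\lambda^TL(\bar x,v)\le\bar\lambda^T\bar F+(v-\bar y)^T\bar a\le\bar\lambda^T\bar F.\tag{3.16}$$
Equality holds throughout, and all $\bar\lambda_i>0$. Hence (3.12) is an equality at $q=\bar q_i$ for each $i$. Its right-hand side therefore has a local minimum there, and (3.3) gives $v-\bar y-\bar p_i=0$. The equality in (3.12) now reads $E_i=0$. Also $\bar v_1=v\in Q_2$, so (iii) holds.

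Finally, assume (iii). Taking $v=y+p$ in (2.2) shows that $E_i\ge0$ everywhere. Thus $E_i$ has a minimum at $(\bar x,\bar y,\bar p_i)$, and its gradient vanishes there. With normalization, this gives (A), and Theorem 3.1 gives (i). $\square$

The next example shows that these equivalent conditions can fail under (I)–(V).

**Example 3.1** Let $n=1$, $m=3$, $l=2$, $K=\mathbb R^2_+$, $Q_1=\mathbb R_+$, $Q_2=\mathbb R^3_+$, $C_i=\{0\}$, $D_i=\{0\}$ and $g_i=0$. Put $M=10^6$ and
$$\theta(t)=\exp\Big(\frac{-M^2t^2}{1-M^2t^2}\Big)\ \text{ for }|t|<1/M,\qquad\theta(t)=0\ \text{ otherwise}.$$
The function $\theta$ is smooth, with $\theta(0)=1$ and $\theta'(0)=0$. Wherever $\theta(t)>0$,
$$\theta(t)\le1-M^2t^2\le1-4M|t|^3.\tag{3.17}$$
Let $T(t,\sigma)=(t+\sigma)^4-t^4-4t^3\sigma$, which is nonnegative and convex in $\sigma$. For $y,\zeta\in\mathbb R^3$, define
$$\begin{gathered}
k(y)=4y_1-My_1^4+40y_2-10y_2^4-y_3-y_3^2,\\
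f_1=x+k(y)+20(y_2-y_1),\qquad f_2=x+k(y)-20(y_2-y_1),\\
h_1(x,y,\zeta)=h_2(x,y,\zeta)=-\theta(y_1)\big[T(y_1,\zeta_1)+10T(y_2,\zeta_2)+\zeta_3^2\big].
\end{gathered}$$
These data are smooth and normalized. Each $\psi_i(x,y,\cdot)$ is concave, and
$$E_i(x,y,\zeta)\ge(M-\theta(y_1))T(y_1,\zeta_1)\ge0.$$
Hence, for all $\pi$ with $z=0$ and all $v$,
$$F_i+(v-y)^Ta_i\ge\psi_i(x,y,v-y)=f_i(x,v)+E_i(x,y,v-y)\ge f_i(x,v).\tag{3.18}$$
This is (2.2) with $\eta_2=v-y$. Inequality (2.1) holds with equality for $\eta_1=x-u$. So the data are higher-order convex.

Take $\bar x=0$, $\bar y=0$, $\bar\lambda=(\frac12,\frac12)$ and $\bar p_1=\bar p_2=v^0:=(1,1,0)$. At this point,
$$\begin{gathered}
\nabla_yh_i=\nabla_ph_i=(-4,-40,0),\qquad\nabla_{pp}h_i=-\operatorname{diag}(12,120,2),\\
\bar a_1=(-20,20,-1),\qquad\bar a_2=(20,-20,-1),\qquad\bar F=(33,33).
\end{gathered}$$
Thus $\bar\pi$ is feasible and (I)–(V) hold.

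Put $W=F-(y^Ta)e$. We claim that
$$\max\{W_1,W_2\}\ge33\qquad\text{whenever }x\ge0,\ \lambda\in\Delta,\ a\le0.\tag{3.19}$$

Suppose first that $\theta(y_1)>0$. We have $f_i(x,v^0)=x+34-M$ and, by (3.17),
$$E_i(x,y,v^0-y)\ge(M-\theta(y_1))(1-4y_1^3+3y_1^4)\ge M-1.$$
Since $a^Tv^0\le0$, (3.18) gives $\lambda^TW\ge\lambda^TF+(v^0-y)^Ta\ge33$.

Suppose next that $\theta(y_1)=0$, and put $\kappa=\lambda_1-\lambda_2\in[-1,1]$. The second component of $a\le0$ gives $y_2^3\ge1+\kappa/2\ge\frac12$, so $y_2>7/9$. Direct calculation gives
$$W_1=x+y_3^2+\big[3My_1^4-20(1-\kappa)y_1\big]+y_2\big[30y_2^3+20(1-\kappa)\big].$$
The first bracket is at least $-2$ if $|y_1|\le1/20$, and is nonnegative otherwise. The last term is at least $y_2(50-5\kappa)>35$. This proves (3.19).

At feasible points of (MHNP) we have $F_i\ge W_i$, so $\bar\pi$ is $K$-weakly efficient. In the dual, $b=1$, and feasibility requires $u\le0$ and $v\ge0$. Therefore
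$$\tfrac12(G_1+G_2)=u+k(v)\le\max_{v\ge0}k(v)=30.03<33.$$
No dual feasible point, with any weight $\lambda$, has value $\bar F$. Since also $\bar p_i\ne0$, [18, Theorem 3.1] is false as stated.

**Example 3.2** The strict inequality in (S) cannot be relaxed in Theorem 3.2. Let $K=\mathbb R^2_+$, $Q_1=Q_2=\mathbb R$, $C_i=D_i=\{0\}$, $g_i=h_i=0$, and
$$f_1=x^2-y^2,\qquad f_2=(x-1)^2-y^2.$$
Primal feasibility forces $y=0$, and $\bar x=0$ gives the weakly efficient value $(0,1)$. Condition (D) holds, and $\varphi(0,\cdot)=0$. Dual feasibility forces $u=\lambda_2>0$, so $G_2-G_1=1-2u<1$. Hence the value $(0,1)$ is not attained in the dual.

For converse duality, consider the *transposed data*
$$\tilde f_i(y,x)=-f_i(x,y),\quad\tilde h_i(y,x,r)=-g_i(x,y,r),\quad\tilde g_i(y,x,p)=-h_i(x,y,p),$$
with $C_i,D_i$ interchanged and $Q_1,Q_2$ interchanged. We call $\bar\rho$ regular if $(\bar v,\bar u,\bar\lambda,\bar w,\bar r)$ is regular for these data. Put
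$$E_i'(u,v,r)=f_i(u,v)+r^T\nabla_xf_i(u,v)+g_i(u,v,r)-f_i(u+r,v).$$

**Theorem 3.4** (Converse Duality) *Let $\bar\rho$ be a regular $K$-weakly efficient solution of (MHND), put $\bar u_i=\bar u+\bar r_i$, and assume the following.*

- (A′) *For each $i$, $h_i(\bar u_i,\bar v,0)=0$, and at $(\bar u,\bar v,\bar r_i)$,*
$$E_i'=0,\qquad\nabla_uE_i'=\nabla_rE_i',\qquad\nabla_vE_i'=\nabla_ph_i(\bar u_i,\bar v,0).$$
- (B′) *Either $\bar r_1=\dots=\bar r_l\ne0$, or every $\sigma$ with $\sum_i\sigma_i\bar b_i=0$ is a multiple of $\bar\lambda$.*
- (C′) *Either $\bar b\ne0$ or $\bar u_1\in Q_1$.*

*Then the $\bar r_i$ have a common value $\bar r$, and there are $\bar z_i\in D_i$ such that $(\bar u+\bar r,\bar v,\bar\lambda,\bar z,p=0)$ is feasible for (MHNP) with value $\bar G$. For higher-order invex data, this point is $K$-weakly efficient in (MHNP) with $\lambda$ fixed at $\bar\lambda$.*

*Proof* At corresponding points, $\tilde F=-G$, $\tilde G=-F$, $\tilde a_i=-b_i$, $\tilde b_i=-a_i$ and $\tilde E_i=-E_i'$. Thus transposition interchanges the two problems. It also preserves normalization and interchanges (2.1) and (2.2). Apply Theorem 3.1 to the transposed data. $\square$

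The same substitution gives the converse forms of Corollary 3.1 and Theorems 3.2 and 3.3.

## 4 Wolfe Type Higher-Order Symmetric Duality

In the notation of Section 3, the Wolfe pair is the following.

**(WHNP)** Minimize $W(\pi)=F(\pi)-(y^Ta)e$ subject to
$$-a\in Q_2^*,\quad x\in Q_1,\quad z_i\in D_i,\quad\lambda\in\Delta_0.$$

**(WHND)** Maximize $G(\rho)-(u^Tb)e$ subject to
$$b\in Q_1^*,\quad v\in Q_2,\quad w_i\in C_i,\quad\lambda\in\Delta_0.$$

The models printed in [18] allow $\lambda\in\Delta$, although the proof there uses $\bar\lambda>0$. Example 3.1 refutes [18, Theorem 4.1] under either convention. Indeed, $\bar W=(33,33)$ is weakly efficient by (3.19), while the mean of the two dual objectives is $k(v)\le30.03$.

For this pair, condition (C) is unnecessary and affine independence suffices in the rank condition:

- (B$_W$) Either $\bar p_1=\dots=\bar p_l\ne0$, or $\bar a_1,\dots,\bar a_l$ are affinely independent.

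**Theorem 4.1** (Strong Duality) *Replace (MHNP), (MHND) and $\bar F$ by (WHNP), (WHND) and $\bar W$, also in the definitions of $\varphi$ and of strong duality. Then*

- (i) *Theorem 3.1 holds with (B$_W$) in place of (B), and without (C);*
- (ii) *Theorem 3.2 holds;*
- (iii) *Theorem 3.3 holds with (B$_W$) in place of (B), and with (C) deleted from its item (iii).*

*Proof* Suppose first that $\bar\pi$ is regular. Define $\mathcal D$ as in Lemma 3.1, but without the extra restriction for $\bar a=0$. For every $d\in\mathcal D$, the curve $\pi(\tau)$ with $y(\tau)=\bar y+\tau\dot y$ is feasible for small $\tau$, and
$$W_i(\pi(\tau))\le\bar W_i+\tau[\Psi_i(d)-J(d)]+o(\tau).$$
Separation gives (3.9) with $\alpha\in\Delta$ and $\mu=1$. Varying the entries of $d$ as before gives (3.5)–(3.8) with $\mu=1$, together with
$$\xi+\bar y\in Q_2,\qquad(\xi+\bar y)^T\bar a=0.\tag{4.1}$$

(i) Equation (3.10) becomes $\sum_i(\alpha_i-\bar\lambda_i)\bar a_i=0$, and its coefficients sum to zero. Together with (3.8), this shows that either alternative in (B$_W$) gives $\alpha=\bar\lambda$. Hence $\bar p_i=\xi$, and $\bar v=\bar y+\xi\in Q_2$ by (4.1).

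By (A) and (3.5), the point $(\bar x,\bar v,\bar\lambda,\bar w,0)$ is dual feasible with $\bar x^Tb=0$, so its value is $L(\bar x,\bar v)$. Finally, (3.11), (3.8) and (4.1) give
$$\bar W_i=L_i(\bar x,\bar v)-\xi^T\bar a_i-\bar y^T\bar a=L_i(\bar x,\bar v).$$
The efficiency assertion follows from (3.1) and (3.2).

(ii) The primal point constructed in Lemma 3.2 has $y^Ta=0$, and the dual point constructed in Theorem 3.2 has $u^Tb=0$. Their Wolfe and Mond–Weir values therefore coincide. Inequality (3.14) with $\bar W$ in place of $\bar F$ is exactly (3.1). Both proofs thus apply with this replacement.

(iii) We follow the proof of Theorem 3.3. Inequality (3.2) again gives its first implication. Define $\Gamma$ with $W$ in place of $F$. It is nonnegative by (3.1). Since $y^Ta$ is constant along the curves used, the formula for $\Gamma'(0+)$ holds with $\bar W$ in place of $\bar F$.

The equality $\alpha=\bar\lambda$ follows from (B$_W$) as in part (i), and $\bar p^T\bar a_i$ is independent of $i$ by (3.8). This gives $L(\bar x,v)=\bar W$ and a dual feasible point with $\bar x^Tb=0$, as before.

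In the convex case, (3.16) is replaced by
$$\bar\lambda^TL(\bar x,v)\le\bar\lambda^T\bar W+v^T\bar a\le\bar\lambda^T\bar W.$$
This again forces equality in (3.12), and hence $v=\bar y+\bar p_i$ and $E_i=0$. The remaining implications follow as before, using part (i) and the Wolfe form of Lemma 3.2. $\square$

**Theorem 4.2** (Converse Duality) *Let $\bar\rho$ be a regular $K$-weakly efficient solution of (WHND) satisfying (A′). Suppose that either $\bar r_1=\dots=\bar r_l\ne0$, or $\bar b_1,\dots,\bar b_l$ are affinely independent. Then the $\bar r_i$ have a common value $\bar r$, and there are $\bar z_i\in D_i$ such that $(\bar u+\bar r,\bar v,\bar\lambda,\bar z,p=0)$ is feasible for (WHNP) and has the same value as $\bar\rho$. For higher-order invex data, this point is $K$-weakly efficient in (WHNP) with $\lambda$ fixed at $\bar\lambda$.*

*Proof* Transposition interchanges (WHNP) and (WHND) and changes the signs of their objectives. Apply Theorem 4.1(i) to the transposed data. $\square$
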